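\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Private Information Retrieval with Private Coded Side Information Containing the Demand: Any Fixed Number of Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user holds a random linear combination of $M\ge2$ out of $K$ messages that are replicated on $N\ge 2$ non-colluding servers. The user wants one of these $M$ messages, and must hide both its index and the support of the combination from each server. Kazemi, Karimi, Heidarzadeh and Sprintson achieved the rate $(1+1/N+\dots+1/N^{K-M})^{-1}$ and left its optimality open. We study the capacity as a supremum over finite fields; our protocols for scalar coefficients use extension fields. Write a rate as $(1-1/N)/(1-\gamma)$, so that the known rate has $\gamma=N^{-(K-M+1)}$.

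We construct one protocol that achieves $\gamma\ge N^{-K/2}$ for all support sizes at once. If the support size must also be hidden and $K$ is even, this protocol is optimal, and the capacity is exactly $(1+1/N+\dots+1/N^{K/2-1})^{-1}$. If the servers know $M$, its $\gamma$ is optimal up to a factor that depends on $N$ and $M$ but not on $K$. A second protocol shows that the known rate is suboptimal for every $N\ge2$ and every $M<K$, and it achieves the capacity $3/4$ for $N=2$ and $M=K-1\ge3$. Finally, when the coefficients are random invertible matrices, we show that the optimal $\gamma$ is $N^{-(K-M)/2}$ up to a factor that depends only on $N$.
\end{abstract}

\section{Introduction}

Private Information Retrieval (PIR) lets a user download one of $K$ messages from $N$ replicated servers without telling any single server which one~\cite{chor}. Its capacity is $(1+1/N+\dots+1/N^{K-1})^{-1}$~\cite{sj}. Side information can raise the capacity even when its identity has to stay private. If the user knows $M$ other messages, the effect is that of replacing $K$ by $K-M$~\cite{kadhe,cwj}.

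In PIR with Private Coded Side Information (PIR-PCSI), introduced for one server by Heidarzadeh, Kazemi and Sprintson~\cite{hks}, the user knows only one random linear combination of $M$ messages. The problem is called PIR-PCSI--I if the demand lies outside the support of this combination, and PIR-PCSI--II if it lies inside. Kazemi, Karimi, Heidarzadeh and Sprintson~\cite{kkhs} treated $N$ servers by composing the Generalized Reed--Solomon (GRS) protocols of~\cite{hks} with the Private Computation (PC) scheme of Sun and Jafar~\cite{pc}. Over large fields this settles PIR-PCSI--I. For PIR-PCSI--II it gives the rate
\begin{equation}\label{eq:old}
\left(1+1/N+\dots+1/N^{K-M}\right)^{-1},
\end{equation}
whose optimality was left open. Lu and Jafar~\cite{lj} later proved that the single-server capacity of PIR-PCSI--II is $\max\{2/K,1/(K-M+1)\}$. We are not aware of a published improvement on~\eqref{eq:old} for $N\ge2$.

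This work concerns PIR-PCSI--II for an arbitrary fixed $N\ge2$, including $N=2$. The rate $1-1/N$ is achievable without side information for a database of any size. We therefore describe a rate $R$ by its \emph{gain} $\gamma$, defined by
\[
R=\frac{1-1/N}{1-\gamma}.
\]
Ordinary PIR with $k$ messages has optimal gain $N^{-k}$, so $\log_N(1/\gamma)$ is the effective size of the database. The rate~\eqref{eq:old} corresponds to $K-M+1$ messages.

\subsection{Main Contributions}

We show that, over suitable extension fields, a linear combination that contains the demand removes at least half of the database in this sense. This holds for every $N\ge2$ and every support size $M\ge2$, with a protocol whose query distribution does not depend on $M$. A converse shows that the protocol is exactly optimal when $M$ is private and $K$ is even. When $M$ is known, the effective size is $K/2-O(M)$ for fixed $N$. We also show that~\eqref{eq:old} is not the capacity for any $M<K$. For matrix coefficients we determine the effective size for all $M$: it is $(K-M)/2$, up to an additive constant that depends only on $N$.

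The difficulty is that the single-server scheme of~\cite{lj} does not compose well with PC. That scheme uses a subfield to keep one half of each message. The user then needs \emph{two} functions of these $K$ halves: the half of the demand, and a combination of the other halves in the support. Running PC twice has gain only $N^{-K}$. For $M=2$ both functions are single halves, and the multi-message scheme of Banawan and Ulukus~\cite{bu} applies. For $M\ge3$ the possible functions are linearly dependent, as in the problem studied in~\cite{mmpc}.

Our protocol uses the signed sums of~\cite{pc}, written in the language of exterior algebra, with multiplicities that follow the recursion of~\cite{bu}. This aligns the interference for both functions at once. On its own it is not enough, because the alignment makes the servers use largely the same symbol positions, and so they reach too few symbols of the demand. To overcome this, we extend the subfield idea of~\cite{lj} and give each server a \emph{different} multiplier for the demanded message. The secret coefficients make the difference invisible to each individual server.

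\section{Problem Formulation}

Let $[i]=\{1,\dots,i\}$ and let $q$ be a prime power. Each of $N\ge2$ non-colluding servers stores $K\ge2$ independent messages $X_1,\dots,X_K$, uniform over $\F_q^m$. Let $L=m\log_2q$, and write $X_T=(X_i)_{i\in T}$. The user wants $X_W$ and knows
\[
Y=\sum_{i\in S}c_iX_i,\qquad W\in S,
\]
together with $S$ and the coefficients $c_i$, which are independent and uniform over $\F_q^\times$. We consider three settings.
\begin{itemize}
\item \emph{Known size.} The admissible pairs $(W,S)$ are those with $W\in S$ and $|S|=M$, where $2\le M\le K$. This is the PIR-PCSI--II problem.
\item \emph{Private size.} All pairs with $W\in S$ and $|S|\ge2$ are admissible.
\item \emph{Matrix coefficients.} The size $M$ is known, and each $c_i$ is replaced by an independent uniform invertible $m\times m$ matrix $C_i$.
\end{itemize}

Let $\Theta$ consist of the coefficients and the user's private randomness. It is independent of the messages. The query $Q_n$ to server $n$ is a function of $(W,S,\Theta)$, and the answer $A_n$ is a function of $(Q_n,X_{[K]})$. The \emph{recoverability condition} requires that, for each admissible $(W,S)$, the demand $X_W$ be a function of $(A_1,\dots,A_N,Y,\Theta)$. The \emph{$(W,S)$-privacy condition} requires that, for each $n$, the distribution of $Q_n$ be the same for all admissible $(W,S)$. The distribution of $(Q_n,A_n,X_{[K]})$ is then the same as well.

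The \emph{download cost} of a protocol is $D=\sum_nH(A_n)/L$, its \emph{rate} is $1/D$, and its \emph{gain} is $1-(1-1/N)D$. As in~\cite{hks,lj}, the \emph{capacity} is the supremum of the rate over all protocols, message lengths and finite fields. The corresponding suprema of the gain in the three settings are denoted by $\gamma_M$, $\gamma_*$ and $\gamma_M^{\rm mat}$.

Three conventions differ from those of~\cite{kkhs}. That paper takes $q$ prime, whereas our scalar protocols need extension fields. It allows the queries to depend on the value of $Y$, although its protocols do not use this. It also measures the download by the joint entropy of the answers. The joint entropy is at most $\sum_nH(A_n)$, so our achievable rates hold under that definition too.

\section{Main Results}

For an integer $j$, let $\kappa_j=1$ if $j$ is even, and $\kappa_j=(N+1)/(2\sqrt N)$ if $j$ is odd. All upper bounds are proved in Section~\ref{sec:conv}. The lower bounds of Theorems~\ref{thm:private} and~\ref{thm:known} are proved in Section~\ref{sec:scalar}, and that of Theorem~\ref{thm:matrix} in Section~\ref{sec:matrix}.

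\begin{theorem}\label{thm:private}
For $N\ge2$ servers and $K\ge2$ messages, the private-size setting satisfies
\[
N^{-K/2}\le\gamma_*\le\kappa_KN^{-K/2}.
\]
In particular, for even $K$ its capacity is
\[
\left(1+\frac1N+\dots+\frac1{N^{K/2-1}}\right)^{-1}.
\]
\end{theorem}

For even $K$ this is the capacity of ordinary PIR with $K/2$ messages. Setting $N=1$ in the formula gives the value $2/K$ found in~\cite{lj}. For odd $K$ and two servers, the two bounds on the gain differ by a factor below $1.07$.

\begin{theorem}\label{thm:known}
For $N\ge2$ and $2\le M\le K$, the known-size setting satisfies the following.
\begin{itemize}
\item[(a)] $N^{-K/2}\le\gamma_M\le\kappa_{K-M}N^{-(K-M)/2-1}$.
\item[(b)] If $M<K$ and $r=K-M+1$, then
\[
\gamma_M\ge\frac{1}{N^r-\lfloor N/2\rfloor(N-1)^{r-1}}>N^{-r}.
\]
\item[(c)] If $N=2$ and $M=K-1\ge3$, the capacity is $3/4$.
\end{itemize}
\end{theorem}

Part (b) shows that the lower bound~\eqref{eq:old} is tight only for $M=K$, where the rate is $1$. By part (a), for every fixed $N$ and $M=o(K)$ the optimal gain is $N^{-K/2+o(K)}$, whereas~\eqref{eq:old} has gain $N^{-K+o(K)}$. For example, with $N=2$, $K=20$ and $M=3$, the gain of~\eqref{eq:old} is $2^{-18}$, and the optimal gain lies between $2^{-10}$ and $1.5\cdot2^{-10}$.

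\begin{theorem}\label{thm:matrix}
For $N\ge2$ and $2\le M\le K$, the setting with matrix coefficients satisfies
\[
\frac{\sqrt N-1}{\sqrt N+1}\,N^{-(K-M)/2-1}\le\gamma_M^{\rm mat}\le\kappa_{K-M}N^{-(K-M)/2-1}.
\]
\end{theorem}

The ratio of these bounds is bounded by a function of $N$ alone. When $K-M$ is even, it is below $6$ for all $N$.

\section{The Converse Bounds}\label{sec:conv}

The argument is a recursion in the style of~\cite{sj,bu}. For a given protocol and $T\subseteq[K]$, define
\[
f(T)=\frac1L\sum_{n=1}^NH(A_n|Q_n,X_T),\qquad h(T)=1-\Bigl(1-\frac1N\Bigr)f(T).
\]
By privacy, these numbers do not depend on $(W,S)$. The gain is at most $h(\emptyset)$, and $h([K])=1$.

\begin{lemma}\label{lem:step}
In each of the three settings, if $S$ is an admissible support and $|S\setminus T|\ge2$, then $f(T)\ge1+f(T\cup S)/N$. Equivalently, $h(T)\le h(T\cup S)/N$.
\end{lemma}

\begin{proof}
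Run the protocol with some $W\in S\setminus T$, and let $A=(A_1,\dots,A_N)$. Another message outside $T$ enters $Y$ with an invertible coefficient, so $H(X_W|\Theta,Y,X_T)=L$. By recoverability, for every $n$,
\begin{align*}
Lf(T)&\ge H(A|\Theta,Y,X_T)=L+H(A|\Theta,Y,X_T,X_W)\\
&\ge L+H(A_n|\Theta,X_{T\cup S})=L+H(A_n|Q_n,X_{T\cup S}).
\end{align*}
The last equality holds because $\Theta$ is independent of the messages and affects $A_n$ only through $Q_n$. Averaging over $n$ proves the claim.
\end{proof}

Let $T$ be a set for which $|T|-M$ is even and nonnegative. Apply Lemma~\ref{lem:step} to pass from $\emptyset$ to an $M$-subset of $T$. Then add the remaining elements two at a time, each time using a support made of the two new elements and $M-2$ old ones. This gives
\begin{equation}\label{eq:chain}
h(\emptyset)\le N^{-(|T|-M)/2-1}h(T).
\end{equation}
If $K-M$ is even, take $T=[K]$.

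If $K-M$ is odd, let $T_0=[K-2]$. Lemma~\ref{lem:step} gives $f(T_0)\ge1$. Since the messages and $Q_n$ are independent,
\begin{align*}
H(A_n|Q_n,X_{T_0})&=I(A_n;X_K|Q_n,X_{T_0})+H(A_n|Q_n,X_{T_0},X_K)\\
&\le H(A_n|Q_n,X_{T_0},X_{K-1})+H(A_n|Q_n,X_{T_0},X_K).
\end{align*}
So some $T$ of size $K-1$ has $f(T)\ge1/2$, that is, $h(T)\le(N+1)/(2N)$. Use this $T$ in~\eqref{eq:chain}.

In both cases the gain is at most $\kappa_{K-M}N^{-(K-M)/2-1}$. This proves the upper bounds in Theorems~\ref{thm:known}(a) and~\ref{thm:matrix}. Supports of size $2$ are admissible in the private-size setting, so the case $M=2$ proves the upper bound in Theorem~\ref{thm:private}.

\begin{lemma}\label{lem:34}
In the known-size setting with $N=2$ and $M=K-1\ge3$, every protocol has $D\ge4/3$.
\end{lemma}

\begin{proof}
Run the protocol with $(W,S)=(1,[K-1])$, and let $e=H(A_1|\Theta,Y,X_1)/L$. As in Lemma~\ref{lem:step}, $D\ge1+e$.

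Consider a second run on the same messages, marked by primes, with $(W',S')=(2,[K]\setminus\{1\})$. By privacy we can couple $\Theta$ and $\Theta'$, independently of the messages, so that $Q_1'=Q_1$. Then $A_1'=A_1$. Among $Y$, $Y'$, $X_1$ and $X_2$, only $Y'$ involves $X_K$. Among the other three, only $Y$ involves $X_3$. Hence $H(X_2|\Theta,\Theta',Y,Y',X_1)=L$. Recoverability in the second run gives
\[
L\le H(A_1,A_2'|\Theta,\Theta',Y,Y',X_1)\le eL+H(A_2).
\]
Thus $D\ge2-H(A_2)/L$. Exchanging the servers gives $D\ge2-H(A_1)/L$. Adding the two inequalities yields $3D\ge4$.
\end{proof}

\section{The Problem with Scalar Coefficients}\label{sec:scalar}

We first give a general protocol that works under four conditions. We then satisfy these conditions in two ways.

\subsection{The General Protocol}

Let $p\ge3$ be prime. Vector spaces and linear maps in this section are over $\F=\F_p$. Let $V$ have dimension $d$. A linear functional $g$ on $V$ defines the contraction $\partial_g:\Lambda^jV\to\Lambda^{j-1}V$ by
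\[
\partial_g(v_1\wedge\dots\wedge v_j)=\sum_{l=1}^j(-1)^{l-1}g(v_l)\,v_1\wedge\dots\wedge v_{l-1}\wedge v_{l+1}\wedge\dots\wedge v_j .
\]
It is linear in $g$, and its kernel is $\Lambda^j(\ker g)$.

Fix integers $w_1,\dots,w_d\ge0$, and put $w_j=0$ for $j>d$. Define
\[
\Omega=\bigoplus_{j=1}^d\Lambda^jV\otimes\F^{w_j},\qquad
\cI=\bigoplus_{j=1}^d\Lambda^{j-1}V\otimes\F^{w_j}.
\]
Each $\partial_g$ maps $\Omega$ to $\cI$ by acting on the first factor. The space $\Omega$ will label the symbols of an answer, and $\cI$ will label positions within a message. The prime $p$, the space $V$, the weights $w_j$ and an integer $0\le e<d$ are public.

Given $(W,S)$, the user chooses the following objects, possibly at random, but independently of the coefficients. The first is a decomposition $V=U\oplus V_0$ with $\dim U=e$. Writing the factors from $U$ first, we obtain
\[
\Omega=\bigoplus_{j=0}^{e}\Lambda^jU\otimes B_j,\qquad
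\cI=\bigoplus_{j=1}^{e+1}\Lambda^{j-1}U\otimes B_j,\qquad
B_j=\bigoplus_{a\ge0,\ j+a\ge1}\Lambda^aV_0\otimes\F^{w_{j+a}}.
\]
The summands with index $j$ form \emph{level} $j$. For $j\ge1$, the summand $\F^{w_j}$ of $B_j$ with $a=0$ is its \emph{pure part}.

Next, the user chooses injective maps $\varphi_{n,j}:B_j\to B_j'$ for $n\in[N]$ and $j\in[e+1]$, where $B_j'=B_j$ for $j\le e$. Put
\[
\overline\Omega=\bigoplus_{j=1}^e\Lambda^jU\otimes B_j,\qquad
\cI'=\bigoplus_{j=1}^{e+1}\Lambda^{j-1}U\otimes B_j'.
\]
Let $\pi_n:\Omega\to\overline\Omega$ and $\Phi_n:\cI\to\cI'$ act as $\mathrm{id}\otimes\varphi_{n,j}$ on each level $j\ge1$, and let $\pi_n$ vanish on level $0$. Then $\pi_n$ is surjective and $\Phi_n$ is injective. If $g$ vanishes on $V_0$, then $\partial_g$ acts only on the factors $\Lambda^jU$. Therefore
\begin{equation}\label{eq:commute}
\Phi_n\partial_g=\partial_g\pi_n\qquad\text{whenever }g(V_0)=0 .
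\end{equation}

Finally, the user chooses functionals $s$, $g_i$ ($i\ne W$) and $g_W^{(n)}$ ($n\in[N]$) on $V$, and scalars $\sigma_i\in\F$ ($i\ne W$). The four conditions are as follows.
\begin{itemize}
\item[(C1)] For $i\ne W$, the functional $g_i-\sigma_is$ vanishes on $V_0$, and $\sigma_i\ne0$ if and only if $i\in S$.
\item[(C2)] $\dim B_j'\le Nw_j$ for all $j\in[e+1]$.
\item[(C3)] The only $\omega_1,\dots,\omega_N\in\Omega$ that satisfy
\[
\partial_{g_W^{(n)}}\omega_n=0\ \ (n\in[N]),\qquad\sum_n\Phi_n\partial_s\omega_n=0,\qquad\sum_n\pi_n\omega_n=0
\]
are $\omega_1=\dots=\omega_N=0$.
\item[(C4)] For each $n$, the distribution of the list $(g_1,\dots,g_W^{(n)},\dots,g_K)$ does not depend on $(W,S)$.
\end{itemize}

Let
\[
k=N\dim\Omega-\dim\overline\Omega=(N-1)\dim\Omega+\dim B_0 ,
\]
which depends only on public parameters. We take $q=p^k$ and $m=1$, and write $\Tr$ for the trace from $\F_q$ to $\F$. Counting only the summands of $\Omega$ with $a\le1$, and using (C2), we get
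\[
N\dim\Omega\ge\sum_{j=1}^e\binom ejNw_j+\sum_{j=1}^{e+1}\binom e{j-1}Nw_j\ge\dim\overline\Omega+\dim\cI'.
\]
Hence $\dim\cI'\le k$.

\medskip
\noindent\textbf{Server-Dependent Multiplier protocol.}

\textit{\textbf{Step 1:}} The user makes the choices above and draws a uniformly random injective linear map $\lambda:\cI'\to\F_q$.

\textit{\textbf{Step 2:}} Let $\cD=\{(\omega_1,\dots,\omega_N)\in\Omega^N:\sum_n\pi_n\omega_n=0\}$, which has dimension $k$. For $\omega\in\cD$, put
\[
\tau_0=\sum_n\Phi_n\partial_s\omega_n,\qquad\tau_n=\Phi_n\partial_{g_W^{(n)}}\omega_n\quad(n\in[N]).
\]
Without looking at the coefficients, the user picks $u_1,\dots,u_N\in\F_q^\times$ such that
\[
\ell(\omega)=-\lambda(\tau_0)+\sum_{n=1}^Nu_n\lambda(\tau_n)
\]
is a bijection from $\cD$ to $\F_q$.

\textit{\textbf{Step 3:}} The user sets $t_i=c_i/\sigma_i$ for $i\in S\setminus\{W\}$, draws independent uniform $t_i\in\F_q^\times$ for $i\notin S$, and sets $t_W^{(n)}=u_nc_W$. Server $n$ receives the map $\lambda_n=\lambda\Phi_n$ and the pairs $(g_i,t_i)$ for $i\in[K]$, where the $W$-th pair is $(g_W^{(n)},t_W^{(n)})$.

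\textit{\textbf{Step 4:}} Using the pairs it received, server $n$ returns the values of the linear function
\[
a_n(\omega)=\sum_{i=1}^K\Tr\bigl(t_i\,\lambda_n(\partial_{g_i}\omega)\,X_i\bigr)
\]
on a fixed basis of $\Omega$.

\begin{lemma}\label{lem:general}
Under (C1)--(C4), the multipliers in Step 2 exist. The protocol satisfies the recoverability and $(W,S)$-privacy conditions, and its gain is at least $(\dim B_0)/k$.
\end{lemma}

\begin{proof}
\emph{Multipliers.} By (C3), the map $\omega\mapsto(\tau_0,\dots,\tau_N)$ is injective on $\cD$. Let $\cD_n$ be the subspace of $\cD$ on which $\tau_{n+1},\dots,\tau_N$ vanish. Then $\ell$ is injective on $\cD_0$. Suppose that $u_1,\dots,u_{n-1}$ make it injective on $\cD_{n-1}$. Each $\omega\in\cD_n\setminus\cD_{n-1}$ has $\lambda(\tau_n)\ne0$, so exactly one value of $u_n\in\F_q$ gives $\ell(\omega)=0$. This value is shared by the $p-1$ nonzero multiples of $\omega$. At most $(q-1)/(p-1)<q-1$ values are excluded, so a nonzero $u_n$ remains. After $N$ steps, $\ell$ is injective on $\cD$, and hence bijective.

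\emph{Recoverability.} Let $\omega\in\cD$ and $i\ne W$. By (C1) and~\eqref{eq:commute},
\[
\sum_n\Phi_n\partial_{g_i}\omega_n=\sigma_i\tau_0+\partial_{g_i-\sigma_is}\sum_n\pi_n\omega_n=\sigma_i\tau_0 .
\]
Also $\sum_{i\ne W}\sigma_it_iX_i=Y-c_WX_W$. Therefore
\[
\sum_na_n(\omega_n)-\Tr\bigl(\lambda(\tau_0)Y\bigr)=\Tr\bigl(\ell(\omega)\,c_WX_W\bigr).
\]
The user can compute the left side. Since $\ell$ is onto, the user knows $\Tr(xX_W)$ for all $x\in\F_q$, and this determines $X_W$.

\emph{Privacy.} Condition on all choices made before $\lambda$ is drawn. Since $\Phi_n$ is injective, $\lambda_n$ is uniform among the injective maps $\cI\to\F_q$. Now condition also on $\lambda$ and $u_1,\dots,u_N$. The coefficients are still independent and uniform, so the $K$ multipliers sent to server $n$ are independent and uniform over $\F_q^\times$. Together with (C4), this shows that the distribution of $Q_n$ does not depend on $(W,S)$.

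\emph{Gain.} Each answer consists of $\dim\Omega$ symbols of $\F$, and a message consists of $k$ such symbols. The gain is thus at least $1-(N-1)(\dim\Omega)/k=(\dim B_0)/k$.
\end{proof}

\subsection{One Protocol for All Support Sizes}

Here we prove the lower bounds in Theorems~\ref{thm:private} and~\ref{thm:known}(a). Take $p=3$, $V=\F^K$ with standard basis $v_1,\dots,v_K$, and $e=K-2$. Define the weights by
\begin{equation}\label{eq:rec}
w_K=0,\qquad w_{K-1}=(N-1)^{K-1},\qquad(N-1)w_j=2w_{j+1}+w_{j+2}\quad(0\le j\le K-2).
\end{equation}
By downward induction, $w_j$ is an integer multiple of $(N-1)^j$. The number $w_0$ is used only for counting.

Every server receives the $K$ coordinate functionals as $g_1,\dots,g_K$, so (C4) holds, even across supports of different sizes. Fix $i_0\in S\setminus\{W\}$, and set
\[
\sigma=\sum_{i\in S\setminus\{W\}}v_i,\qquad V_0=\operatorname{span}(v_W,\sigma),\qquad U=\operatorname{span}(v_i:i\ne W,i_0).
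\]
With $s=g_{i_0}$ and $\sigma_i=g_i(\sigma)$, condition (C1) holds.

For $1\le j\le K-2$ we have $\dim B_j=w_j+2w_{j+1}+w_{j+2}=Nw_j$. Moreover $B_{K-1}=\F^{w_{K-1}}$, and we take $B'_{K-1}=\F^{Nw_{K-1}}$. So (C2) holds with equality. For each $j$, choose $\varphi_{1,j},\dots,\varphi_{N,j}$ so that the $N$ images of the pure part are linearly independent subspaces.

To verify (C3), suppose that $\omega_1,\dots,\omega_N$ satisfy its equations. Since $\ker g_W=U\oplus\F\sigma$, the first equation gives
\[
\omega_n=\sum_{j=1}^{K-2}x_{n,j}+\sum_{j=1}^{K-1}\sigma\wedge y_{n,j},\qquad
x_{n,j}\in\Lambda^jU\otimes\F^{w_j},\quad y_{n,j}\in\Lambda^{j-1}U\otimes\F^{w_j}.
\]
We have $s(U)=0$ and $s(\sigma)=1$, so $\partial_s\omega_n=\sum_jy_{n,j}$. Each $y_{n,j}$ lies in the pure part of level $j$ of $\cI$. The images of the pure parts are independent, so the second equation forces all $y_{n,j}=0$. For the same reason, the third equation then forces all $x_{n,j}=0$.

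Finally, $\dim B_0=2w_1+w_2=(N-1)w_0$. By Lemma~\ref{lem:general}, the gain is at least $w_0/\sum_{j=0}^K\binom Kjw_j$. The roots of $\xi^2+2\xi=N-1$ are $\xi_1=\sqrt N-1$ and $\xi_2=-\sqrt N-1$. So~\eqref{eq:rec} gives $w_j=b(\xi_1^{j-K}-\xi_2^{j-K})$ for some $b>0$. By the binomial theorem,
\[
\frac{w_0}{\sum_{j=0}^K\binom Kjw_j}=N^{-K/2}\,\frac{\xi_1^{-K}-\xi_2^{-K}}{\xi_1^{-K}-|\xi_2|^{-K}}\ge N^{-K/2}.
\]
This completes the proofs of Theorems~\ref{thm:private} and~\ref{thm:known}(a). For instance, $N=2$ and $K=4$ give $(w_0,\dots,w_4)=(12,5,2,1,0)$. Each server then returns $36$ symbols, and the user recovers $48$.

\subsection{Improving the GRS Protocol}

For large $M$, the rate~\eqref{eq:old} exceeds the one just obtained. We improve on it by giving different servers different evaluation points for the demanded message.

\medskip
\noindent\textbf{Example 1.} Let $N=2$, $K=4$, $W=1$, $S=\{1,2,3\}$ and $q=5^3$. Let $1,\theta,\theta^2$ be a basis of $\F_q$ over $\F_5$. Suppose that the evaluation points drawn for the two servers are $(1,2,3,0)$ and $(4,2,3,0)$. With a random $t_4$, put
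\begin{gather*}
x_0=\Tr(c_1X_1),\qquad x_1=\Tr(\theta c_1X_1),\qquad x_1'=\Tr(\theta^2c_1X_1),\\
x_2=\Tr(c_2X_2/2),\qquad x_3=\Tr(c_3X_3/3),\qquad x_4=\Tr(t_4X_4).
\end{gather*}
The answers are as follows.
\begin{center}
\begin{tabular}{|c|c|}\hline
Server 1&Server 2\\\hline
$x_1+x_2+x_3+x_4$&$x_1'+x_2+x_3+x_4$\\
$x_1+2x_2+3x_3$&$4x_1'+2x_2+3x_3$\\\hline
\end{tabular}
\end{center}
Since $\Tr Y=x_0+2x_2+3x_3$, the user obtains $x_1-x_1'$, $x_1-x_0$ and $4x_1'-x_0$. These determine $x_0$, $x_1$ and $x_1'$, and hence $X_1$. The rate is $3/4$, compared with $2/3$ in~\eqref{eq:old}.

\medskip
In general, let $r=K-M+1\ge2$ and let $p\ge K+1$ be prime. Let $V$ be the space of polynomials of degree less than $r$, and let $e=r-1$. Set
\[
w_j=(N-1)^{j-1}\quad(1\le j\le r-1),\qquad w_r=(\lceil N/2\rceil-1)\,w_{r-1}.
\]
Split the servers into a first group of size $\lceil N/2\rceil$ and a second group of size $\lfloor N/2\rfloor$.

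The user draws distinct points $\alpha_1,\dots,\alpha_K,\alpha_W'\in\F$ uniformly at random. For $i\ne W$, let $g_i$ be evaluation at $\alpha_i$. Let $g_W^{(n)}$ be evaluation at $\alpha_W$ in the first group, and at $\alpha_W'$ in the second. Every server sees $K$ uniformly random distinct points, so (C4) holds.

As in~\cite{hks}, let $\sigma(x)=\prod_{i\notin S}(x-\alpha_i)\in V$. Put $\sigma_i=\sigma(\alpha_i)$, $V_0=\F\sigma$, $s(v)=v(\alpha_W)/\sigma(\alpha_W)$ and $U=\ker s$. Then (C1) holds.

We have $\dim B_j=Nw_j$ for $1\le j\le r-2$, and $\dim B_{r-1}=\lceil N/2\rceil w_{r-1}$. With $B_r'=B_r=\F^{w_r}$, condition (C2) holds. For $j\le r-2$, choose the maps $\varphi_{n,j}$ so that all $N$ images of the pure part are independent. For $j=r-1$, make the images independent within each group. For $j=r$, use the identity.

To verify (C3), note that $g_W^{(n)}$ is a nonzero multiple of $s+\eta_n$. Here $\eta_n=0$ in the first group. In the second group $\eta_n=\eta$, where $\eta(v)=v(\alpha_W')/\sigma(\alpha_W')-s(v)$. We have $\eta(\sigma)=0$. Since $r\ge2$, evaluations at distinct points are not proportional, so $\eta$ is nonzero on $U$.

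The kernel of $s+\eta_n$ is $\{u-\eta_n(u)\sigma:u\in U\}$. So the first equation of (C3) gives
\[
\omega_n=\sum_{j=1}^{r-1}\bigl(x_{n,j}-\sigma\wedge\partial_{\eta_n}x_{n,j}\bigr),\qquad
\partial_s\omega_n=-\sum_{j=1}^{r-1}\partial_{\eta_n}x_{n,j},
\]
for some $x_{n,j}\in\Lambda^jU\otimes\F^{w_j}$. Level $r-1$ of the second equation says that $\partial_\eta$ annihilates the sum of $\pi_nx_{n,r-1}$ over the second group. But $\partial_\eta$ is injective on the top exterior power $\Lambda^{r-1}U$. By independence within the group, $x_{n,r-1}=0$ throughout the second group. Level $r-1$ of the third equation then gives $x_{n,r-1}=0$ throughout the first group.

Now let $j\le r-2$, and suppose that all $x_{n,j+1}$ vanish. Then the level-$j$ component of $\omega_n$ is $x_{n,j}$, and the third equation forces all $x_{n,j}=0$. Downward induction proves (C3).

Here $\dim B_0=1$, and
\[
k=1+(N-1)\sum_{j=1}^r\binom rjw_j=N^r-\lfloor N/2\rfloor(N-1)^{r-1}.
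\]
Lemma~\ref{lem:general} now proves Theorem~\ref{thm:known}(b). For $N=r=2$ the gain is $1/3$ and the rate is $3/4$. With Lemma~\ref{lem:34}, this proves Theorem~\ref{thm:known}(c).

\section{The Problem with Matrix Coefficients}\label{sec:matrix}

The protocol in this section uses sums of the kind introduced in~\cite{sj}. Their redundancy is removed by fixed linear combinations, as in~\cite{cwj,mdst}. All spaces are now over $\F_q$, with $q$ sufficiently large.

Fix a rational $z$ with $2/(N+1)\le z\le N^{-1/2}$. Then $Nz>1$ and $Nz^2\le1$. For $J\subseteq[K]$, let $w_J=Pz^{K-|J|}(1-z)^{|J|}$, where $P$ is a positive integer such that all $w_J$ and $w_J/(Nz)$ are integers. Put
\[
\beta=Pz^{K-M},\qquad\delta=(z-1/N)\beta,\qquad m=N(1-z)P+(Nz-1)(P-\beta)+(1-z)\beta .
\]
A \emph{sum of type $J$} has the form $\sum_{i\in J}b_iX_i$, with row vectors $b_i\in\F_q^m$. A sum of type $\emptyset$ is the constant $0$. Each server will form $w_J$ sums of each type $J$, in a fixed order, and so $P$ sums in all. Steps 1--3 below are fixed in advance for each $(W,S)$.

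\medskip
\noindent\textbf{Matrix-Coefficient protocol.}

\textit{\textbf{Step 1:}} For each $J\subseteq[K]\setminus\{W\}$, take a space $\cA_J$. Its dimension is $Nw_J$ if $J\not\subseteq S$, and $w_J/z$ if $J\subseteq S$. Let $\cA=\bigoplus_J\cA_J$.

Divide a basis of $\cA_J$ equally among the servers. Each share has at most $w_J$ vectors, and we use them as labels for distinct sums of type $J$ at that server. The other sums of type $J$ are called \emph{spare}. Each server has $\sum_{J\subseteq S\setminus\{W\}}w_J(1-1/(Nz))=\delta$ spare sums.

A server has $w_J/z\le\dim\cA_J$ sums of types $J$ and $J\cup\{W\}$ together. Complete the labelling so that, at each server, these sums have linearly independent labels in $\cA_J$.

\textit{\textbf{Step 2:}} For $O\subseteq[K]\setminus S$, let $\cA^O$ be the sum of the spaces $\cA_J$ with $J\setminus S=O$. For $i\in S\setminus\{W\}$, let $\Gamma_i^O$ be the sum of those among them with $i\notin J$. Let $P_O=Pz^{K-M-|O|}(1-z)^{|O|}$, which is the number of sums at one server with labels in $\cA^O$.

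If $O\ne\emptyset$, then $\dim\cA^O=NzP_O$ and $\dim\Gamma_i^O=Nz^2P_O\le P_O$. Choose a subspace $E^O\subseteq\cA^O$ of codimension $P_O$ that intersects trivially each $\Gamma_i^O$ and the span of each server's labels.

If $O=\emptyset$, then $\dim\cA^\emptyset=\beta$ and $\dim\Gamma_i^\emptyset=z\beta$. Choose $E^\emptyset\subseteq\cA^\emptyset$ of dimension $(1-z)\beta$ that intersects each $\Gamma_i^\emptyset$ trivially.

These choices are possible for large $q$. In each case we avoid a bounded number of subspaces of at most complementary dimension. The space $E=\bigoplus_OE^O$ has dimension $m-N(1-z)P$.

\textit{\textbf{Step 3:}} Fix an injective linear map $\tau$ from $E$ to the space of row vectors $\F_q^m$. Extend a basis of $\tau(E)$ to a basis of $\F_q^m$. There are $N(1-z)P$ sums, over all servers, whose type contains $W$. Assign a different one of the new basis vectors to each of them.

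For each $i\ne W$, choose a linear map $\rho_i:\cA\to\F_q^m$ as follows.
\begin{itemize}
\item If $i\in S$, its kernel is $\bigoplus_O\Gamma_i^O$, and it agrees with $\tau$ on $E$.
\item If $i\notin S$, its kernel is $\bigoplus_{O\not\ni i}\cA^O\oplus\bigoplus_{O\ni i}E^O$.
\end{itemize}
Such maps exist because the first kernel meets $E$ trivially, and both kernels have codimension at most $N(1-z)P\le m$.

\textit{\textbf{Step 4:}} The user draws independent uniform invertible matrices $C_i$ for $i\notin S$. In a sum with label $a$, the row vector for $X_i$ with $i\ne W$ is $\rho_i(a)C_i$. This is zero if $i$ is not in the type of the sum. If the type contains $W$, the row vector for $X_W$ is $bC_W$, where $b$ is the basis vector assigned in Step 3. Each server receives the row vectors of its own sums.

\textit{\textbf{Step 5:}} Server $n$ multiplies the vector of its $P$ sums by a public $(P-\delta)\times P$ matrix $G_n$, and returns the result.

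\begin{lemma}\label{lem:matrix}
For large $q$ and suitable $G_1,\dots,G_N$, the protocol satisfies the recoverability and $(W,S)$-privacy conditions. Its gain is at least
\[
\frac{(N+1-2Nz)\,z^{K-M}}{N(N-1)}.
\]
\end{lemma}

\begin{proof}
\emph{Privacy.} Fix a server and an index $i\ne W$. The labels of this server's sums whose type contains $i$ are linearly independent, and their span meets $\ker\rho_i$ trivially. So their images under $\rho_i$ are independent. The vectors assigned for $X_W$ are also independent. The matrices $C_1,\dots,C_K$ are independent and uniform. Hence the query consists of $K$ independent lists, each uniform among the lists of $(1-z)P$ linearly independent vectors. This distribution does not depend on $(W,S)$.

\emph{Recoverability.} Let $F(a)=\sum_{i\ne W}\rho_i(a)C_iX_i$. Treat as unknowns the values of $F$ on a basis of $\cA$, and the values $bC_WX_W$ for the assigned vectors $b$. The number of unknowns is
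\[
Nz(P-\beta)+\beta+N(1-z)P=N(P-\delta).
\]
Every sum is a linear combination of the unknowns, with coefficients that depend only on $(W,S)$. The sums that are not spare determine all the unknowns. Indeed, those without $X_W$ give $F$ on a basis of $\cA$, and subtracting values of $F$ from the others gives each $bC_WX_W$.

The determinant of the map from the unknowns to the answers is a polynomial in the entries of $G_1,\dots,G_N$. It is not the zero polynomial, since it is nonzero when each $G_n$ selects the sums that are not spare. The product of these polynomials over all $(W,S)$ has degree independent of $q$. For large $q$, a single choice of $G_1,\dots,G_N$ therefore works for all $(W,S)$.

For $a\in E$ we have $F(a)=\tau(a)(Y-C_WX_W)$, so the user also obtains $\tau(a)C_WX_W$. The space $\tau(E)$ and the assigned vectors span $\F_q^m$, so $X_W$ is determined.

\emph{Gain.} We have $m=(N-1)P+(2-(N+1)z)\beta\le(N-1)P$. The gain is at least
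\[
1-\frac{(N-1)(P-\delta)}m=\frac{(N+1-2Nz)\beta}{Nm}.
\]
Since $N+1-2Nz\ge(\sqrt N-1)^2>0$, the stated bound follows.
\end{proof}

As $z$ tends to $N^{-1/2}$, the bound of Lemma~\ref{lem:matrix} tends to
\[
\frac{(\sqrt N-1)^2}{N(N-1)}\,N^{-(K-M)/2}=\frac{\sqrt N-1}{\sqrt N+1}\,N^{-(K-M)/2-1}.
\]
This completes the proof of Theorem~\ref{thm:matrix}.

\section{Conclusion}

We studied PIR from $N\ge2$ non-colluding servers when the user privately holds a linear combination that contains the demand, with the capacity taken as a supremum over finite fields. If the support size is private and $K$ is even, the capacity equals that of ordinary PIR with $K/2$ messages. If the size $M$ is known, the rate of~\cite{kkhs} is suboptimal whenever $M<K$, and for fixed $N$ and $M$ the optimal gain has order $N^{-K/2}$. With matrix coefficients and fixed $N$, the order is $N^{-(K-M)/2}$, uniformly in $K$ and $M$.

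We have not determined the exact capacity for general known $M$, or for private size with odd $K$. For scalar coefficients and $M$ proportional to $K$, our bounds do not determine the exponent of the gain. We also leave open what can be achieved over prime fields and with colluding servers.

\end{document}
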